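# Sharp Free-Lunch Theorems for Strategically Risk-Averse Collaborative Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents trained to collaborate often learn to leave the costly work to their partners. Qu, Zhang, Lanzetti, and Mazumdar proved that strategic risk aversion $\tau$ counteracts this in two settings: it raises the shared reward in quadratic games, and it reduces free-riding to $O(\tau^{-1/2})$ in two-player finite games. We strengthen both results. For any number of players, we show that free-riding is *exactly zero* beyond an explicit threshold, and we determine its worst case below the threshold. Matching constructions show that the threshold and the bound are optimal up to universal constants. In almost every game, risk aversion of order $1/\epsilon$, where $\epsilon$ is the entropy coefficient, already makes the equilibrium unique, and this order is also optimal. Finally, we use the GHS correlation inequality to prove that risk aversion raises effort under a broad class of non-quadratic costs. The shared reward increases until the team overshoots its target, which never happens under quadratic costs but can happen otherwise.

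## 1 Introduction

In a collaborative task, agents share a reward but pay for their own effort. Identical agents can then settle into an equilibrium in which some work and the others *free-ride*. Such equilibria generalize poorly, since two free-riders from different training runs fail when they are paired.

Qu et al. [1] address this problem with *strategic risk aversion*: each agent guards against plausible deviations of its partners. Their theory consists of two "free-lunch" theorems on risk-averse quantal response equilibria (RQE). The first states that the shared reward increases with the degree of risk aversion $\tau$ when the reward and the costs are quadratic. The second states that, in a symmetric two-player finite game, $\tau>C/\delta^2$ rules out a gap larger than $\delta$ between the players' costs.

Their numerical results suggest more, namely that free-riding disappears altogether at a finite $\tau$. Their bound cannot give this, as it diverges when $\delta\to0$. It also leaves open what happens in larger teams and whether the rate is tight. The proof of the first theorem, in turn, relies on Gaussian closed forms.

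**Contributions:** We resolve these questions on free-riding and extend the first theorem beyond Gaussian equilibria.

- **Raising effort (Theorem 4.1):** For a class of convex costs that includes $|a|^r$ for all $r\ge2$, effort strictly increases with risk aversion. So does the shared reward, as long as the team does not overshoot.
- **Eliminating free-riding (Theorem 4.3):** Our main result shows that, with $n$ actions and payoff stake $v$, every RQE is symmetric once $\tau\ge ne^{v/\epsilon}/(8\epsilon)$, *whatever the number of players*. For smaller $\tau$, our bound improves on that of [1] and has no $\log n$ term.
- **Matching lower bounds (Theorem 4.4):** The bound is attained up to a factor of $60$, and the threshold up to a universal constant.
- **Unique equilibria (Theorem 4.6):** Every finite game has a unique RQE for large $\tau$. For almost every game, $\tau\ge C/\epsilon$ suffices and gives $\delta=0$, where [1] requires $\tau$ of order $1/(\epsilon^2\delta^2)$.

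## 2 Related Work

The closest work is [1], whose model we adopt unchanged. RQE were introduced by Mazumdar, Panaganti, and Shi [2]. Zhang and Mazumdar [3, 4] obtain uniqueness from the monotonicity of an auxiliary game with one adversary per player. Their condition $16\epsilon_1\epsilon_2\tau_1\tau_2>1$ does not involve the payoffs. It covers a KL penalty with a log-barrier regularizer, and a reverse KL penalty with entropy. It does not cover the pairing of KL with entropy used in [1], and Theorem 4.4 shows that no payoff-independent lower bound on $\epsilon\tau$ gives uniqueness there. The uniqueness condition for this pairing in [1, Appendix C] fails for all large $\tau$.

Without risk aversion, Wang [5] gives sharp contraction thresholds for logit equilibria, which require the entropy to dominate the payoff interaction. Our results allow any $\epsilon>0$. Mohammadi, Gao, and Zhang [6] show that risk-averse evolutionary dynamics favor maximin equilibria in coordination games, a question of stochastic stability rather than of RQE. Benefits of strategic robustness for coordination have also been observed in other models [7, 8].

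Our proofs build on several existing ideas. The cancellation of payoff terms between a player and their adversary underlies the analysis in [3, 4]. We combine it with Hilbert's projective metric in place of Euclidean monotonicity. From [1] we take the lower bound on equilibrium probabilities, the comparison with the maximin objective, and the comparison of strategies that share a mean. Theorem 4.1 rests on the GHS inequality [9] in the form due to Ellis, Monroe, and Newman [10].

## 3 Problem Setup

There are $N\ge2$ players. Player $i$ has an action set $\mathcal A_i$, a mixed strategy $x_i\in\Delta(\mathcal A_i)$, and a utility $u_i$, which we extend to mixed strategies by expectation. We write $x_{-i}$ for the product of the other players' strategies. The game is *symmetric collaborative* if all players have the same action set $\mathcal A$ and
$$u_i(a_i,a_{-i})=R(a_1,\dots,a_N)-c(a_i),$$
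where the shared reward $R$ is invariant under permutations of its arguments.

**Risk aversion.** A player with risk aversion $\tau>0$ evaluates a strategy against a penalized adversary:
$$U_i^\tau(x_i,x_{-i})=\inf_{p\in\Delta(\mathcal A_{-i})}\Big\{u_i(x_i,p)+\tfrac1\tau \mathrm{KL}(p,x_{-i})\Big\}=-\tfrac1\tau\log\mathbb E_{b\sim x_{-i}}\big[e^{-\tau u_i(x_i,b)}\big].$$
We work with the last expression, and let $\tau=0$ denote expected utility.

**Entropy regularization.** With $H$ the negative entropy and $\epsilon>0$, the objective of player $i$ is $U_i^{\tau,\epsilon}=U_i^\tau-\epsilon H(x_i)$. As in [1], a strategy on $\mathbb R^d$ that has no density or has infinite second moment receives the value $-\infty$.

**Definition 3.1** (RQE [2]). A profile $(x_1,\dots,x_N)$ is an RQE if each $x_i$ maximizes $U_i^{\tau,\epsilon}(\cdot,x_{-i})$. It is *symmetric* if $x_1=\dots=x_N$.

Throughout, we write $\theta:=\epsilon\tau$ and $\operatorname{osc}f:=\max f-\min f$.

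## 4 Sharp "Free-Lunch" Theorems

We begin with effort in continuous games and then turn to free-riding and uniqueness in finite games. The proofs are in Appendix A.

### 4.1 Strategic Risk Aversion Raises Effort Under Non-Quadratic Costs

Let $\mathcal A=\mathbb R^d$, and let $\|a\|_\lambda^2:=\sum_k\lambda_ka_k^2$ with all $\lambda_k>0$. Consider
$$R(a_1,\dots,a_N)=-\tfrac12\Big\|\sum_i a_i-\bar a\Big\|_\lambda^2,\qquad c(a)=\sum_{k=1}^dc_k(a_k),$$
where the target $\bar a\ne0$ has nonnegative coordinates. Every quadratic reward in [1] takes this form after an orthogonal change of coordinates and the addition of a constant.

We assume that each $c_k$ is even, convex, nonconstant, and $C^1$, and that $c_k'$ is convex on $[0,\infty)$. Examples are the quadratic costs of [1], $|a|^r$ for $r\ge2$, $\cosh a$, and their positive combinations. Set
$$\rho_k:=\lim_{a\to\infty}\frac{c_k'(a)}a\in(0,\infty],\qquad \bar\tau:=\min_k\frac{\lambda_k+\rho_k}{(N-1)\epsilon\lambda_k}\in(0,\infty].$$
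For quadratic costs, $\bar\tau$ is the upper limit on $\tau$ in [1, Theorem 4.1].

**Theorem 4.1** (risk raises effort). *For each $\tau\in[0,\bar\tau)$ there is exactly one symmetric RQE with finite risk-adjusted utility. Let $x^\star(\tau)$ be the players' common strategy, $m^\star(\tau)$ its mean, and $J(\tau)$ the expected shared reward.*

1. *If $\bar a_k>0$, the $k$-th marginal of $x^\star(\tau)$ strictly increases with $\tau$ in the likelihood-ratio order. In particular, $m_k^\star$ is strictly increasing.*
2. *Let $\tau^\circ:=\sup\{\tau<\bar\tau: Nm^\star_k(\tau)\le\bar a_k\text{ for all }k\}$. Then $\tau^\circ>0$, and $J$ is strictly increasing on $[0,\tau^\circ)$. If all $c_k$ are quadratic, then $\tau^\circ=\bar\tau$.*
3. *If all $\rho_k=\infty$, then $m^\star(\tau)\to\bar a$ as $\tau\to\infty$. If also $(N-2)\|\bar a\|_\lambda^2\ge d\epsilon$, then $J(\tau)<J(0)$ for all large $\tau$.*

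Part 2 contains the monotonicity statement of [1, Theorem 4.1]. Part 3 shows that some restriction on $\tau$ is needed in general. Under superquadratic costs, each very risk-averse player tries to reach the target alone, so the team overshoots it by a factor of $N$.

### 4.2 Strategic Risk Aversion Ends Free-riding at a Finite Threshold

We now consider symmetric collaborative games with $n=|\mathcal A|$ actions. The following definition reduces to that of [1] when $N=2$.

**Definition 4.2** (free-riding). The degree of free-riding of a profile is $\delta:=\max_{i,j}|\mathbb E_{x_i}[c]-\mathbb E_{x_j}[c]|$.

Our bounds involve the *cost spread* $\bar c:=\operatorname{osc}c$ and the *stake*
$$v:=\max_{a,a',b}\big(u_i(a,b)-u_i(a',b)\big),$$
which is the most a player can gain by changing their own action. Define
$$M:=ne^{v/\epsilon},\qquad\Lambda:=\min\Big\{\frac v\epsilon,\ \log\frac M\theta\Big\},\qquad\bar\delta:=\bar c\,\min\Big\{1,\sqrt{\frac\Lambda{2\theta}}\Big\},$$
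where $\bar\delta$ is used only when $\theta<M/8$.

**Theorem 4.3** (risk ends free-riding). *Consider a finite symmetric collaborative game with any number of players.*

1. *If $\epsilon\tau\ge M/8$, then every RQE is symmetric, so $\delta=0$.*
2. *If $\epsilon\tau<M/8$, then every RQE has $\delta\le\bar\delta$.*

In particular, $\delta^2\le\bar c^2v/(2\epsilon^2\tau)$ for all $N$ and $\tau$. The two-player bound of [1] is $\delta^2\le2\bar c^2(\bar v+\epsilon\log n)/(\epsilon^2\tau)$, where $\bar v=\operatorname{osc}R+\bar c\ge v$.

The proof in [1] compares each player with the limit $\tau=\infty$, which is generally not reached at finite $\tau$. We instead compare two players with each other. Their situations differ only in that each has the other as a partner, so any difference between them must sustain itself through the best response. For large $\tau$, the best response shrinks every such difference.

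The next theorem shows that neither part of Theorem 4.3 can be improved by more than a constant.

**Theorem 4.4** (the bounds are tight). *Let $n\ge4$ and $v,\bar c,\epsilon,\tau>0$ satisfy $v\geq 20\epsilon$, $\bar c\ge20\epsilon$, and $1\le\epsilon\tau\le e^{-20}M$. Then some two-player symmetric collaborative game with $n$ actions, stake at most $v$, and cost spread at most $\bar c$ has an RQE with $\delta\ge\bar\delta/60$.*

Thus, for $n\geq4$ and $v\ge20\epsilon$, the risk aversion needed to exclude free-riding in all games is $\Theta(ne^{v/\epsilon}/\epsilon)$. In our construction, the two players fear different rare actions, and these different fears lead them to different costs.

### 4.3 Strategic Risk Aversion Selects a Unique Equilibrium

For partner generalization, we also want separate training runs to reach the *same* equilibrium. We therefore consider arbitrary finite games and let $M:=\max_i|\mathcal A_i|e^{v_i/\epsilon}$, where $v_i$ is the stake of player $i$. Only degenerate games turn out to need an exponentially large $\tau$.

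**Definition 4.5** (regular game). For each player $i$, consider the zero-sum game in which $i$ maximizes $u_i$ and an adversary chooses $p\in\Delta(\mathcal A_{-i})$ to minimize it. The original game is *regular* if, for every $i$, the maximin strategy is unique and all minimax strategies $p$ give the same payoff vector $u_i(\cdot,p)$.

**Theorem 4.6** (risk selects one equilibrium).

1. *In any finite game with $\epsilon\tau>(N-1)^2M/8$, the RQE is unique, and simultaneous best responses converge to it geometrically from every initial profile.*
2. *In a regular game, the same holds whenever $\tau\ge C/\epsilon$, where $C$ depends only on the payoffs. Lebesgue-almost every finite game is regular, and so is almost every symmetric collaborative game.*
3. *Suppose that a finite symmetric collaborative game has a strict pure Nash equilibrium with degree of free-riding $\delta_0>0$. Then there is $C'>0$ such that, whenever $\epsilon\le C'$ and $\tau\le C'/\epsilon$, some RQE has $\delta\ge\delta_0/2$.*

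A unique RQE of a symmetric game is symmetric. Hence, in almost every game covered by part 3, the risk aversion needed to end free-riding is $\Theta(1/\epsilon)$ as $\epsilon\to0$. Part 2 fails without regularity.

**Example 4.7.** Let $N=2$, $\mathcal A=\{-1,0,1\}$, $R(a,b)=-ab-3(a^2+b^2)$, and $c=0$. For $\epsilon\le1/6$, this game has an asymmetric RQE, and hence several RQE, for every $\tau\in[1/\epsilon,e^{2/\epsilon}]$.

## 5 Conclusion

We showed that strategic risk aversion ends free-riding at a finite threshold in teams of any size. The threshold has order $ne^{v/\epsilon}/\epsilon$ in the worst case and is $O(1/\epsilon)$ in almost every game. Risk aversion also raises effort well beyond quadratic games, although too much of it can lower the shared reward. Whether these thresholds extend to Markov games remains open.

## References

[1] C. Qu, Y. Zhang, N. Lanzetti, and E. Mazumdar. Training generalizable collaborative agents via strategic risk aversion. arXiv:2602.21515, 2026.

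[2] E. Mazumdar, K. Panaganti, and L. Shi. Tractable equilibrium computation in Markov games through risk aversion. arXiv:2406.14156, 2024.

[3] Y. Zhang and E. Mazumdar. Convergent Q-learning for infinite-horizon general-sum Markov games through behavioral economics. arXiv:2508.08669, 2025.

[4] Y. Zhang and E. Mazumdar. Provably convergent actor-critic for MARL through risk-aversion. arXiv:2602.12386, 2026.

[5] T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

[6] S. Mohammadi, X. Gao, and K. Zhang. Entropic risk-sensitive evolutionary learning and equilibrium selection in coordination games. arXiv:2609.08677, 2026.

[7] A. Feik, N. Lanzetti, S. Bolognani, F. Dörfler, and D. Paccagnan. Strategically robust aggregative games. arXiv:2604.23669, 2026.

[8] B. Velasevic, N. Lanzetti, and E. Mazumdar. Strategically robust linear quadratic dynamic games. arXiv:2604.22318, 2026.

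[9] R. B. Griffiths, C. A. Hurst, and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.*, 11:790–795, 1970.

[10] R. S. Ellis, J. L. Monroe, and C. M. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. *Comm. Math. Phys.*, 46:167–182, 1976.

[11] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

We use the following case of the GHS inequality.

**Lemma A.1** (Ellis, Monroe, and Newman [10]). *Let $W$ be even and $C^1$, with $W'$ convex on $[0,\infty)$ and $W(b)/b^2\to\infty$. Let $\beta,h\ge0$. Under the density on $\mathbb R^l$ proportional to*
$$\exp\Big(\beta\sum_{i<j}b_ib_j+h\sum_jb_j-\sum_jW(b_j)\Big),$$
*the sum $\sum_jb_j$ has nonpositive third central moment.*

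*Proof of Theorem 4.1.* **Step 1: Reduction to one dimension.** For $\mu\in\mathbb R^d$, let $x_\mu$ have density
$$Z(\mu)^{-1}\exp\Big(\tfrac1\epsilon\big(\langle\mu,a\rangle_\lambda-\tfrac12\|a\|_\lambda^2-c(a)\big)\Big)$$
and mean $m(\mu)$. This is a product measure. The coordinate $m_k$ is a smooth odd function of $\mu_k$ alone, with $m_k'=\lambda_k\operatorname{Var}_{x_\mu}(a_k)/\epsilon>0$. It maps onto $\mathbb R$ because the density is positive everywhere.

Let $S$ be the sum of the other players' actions, and let $y$ be the joint law of those actions. For a strategy $x$ with mean $z$ and finite second moment, expanding the square gives $U_i^{\tau,\epsilon}(x,y)=\Psi_y(z)-G(x)$, where, for every $\mu$,
$$\begin{aligned}\Psi_y(z)&=-\tfrac1\tau\log\mathbb E_y\exp\big(\tau\langle z,S-\bar a\rangle_\lambda+\tfrac\tau2\|S-\bar a\|_\lambda^2\big),\\ G(x)&=\mathbb E_x\big[\tfrac12\|a\|_\lambda^2+c(a)\big]+\epsilon H(x)=\langle\mu,z\rangle_\lambda-\epsilon\log Z(\mu)+\epsilon\,\mathrm{KL}(x,x_\mu).\end{aligned}$$
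At $\tau=0$, $\Psi_y$ is the corresponding expectation. Thus $x_\mu$ is the unique minimizer of $G$ among strategies with mean $m(\mu)$. Every best response with finite utility is therefore some $x_\mu$, and only deviations within this family need to be checked.

Let $y=x_\mu^{\otimes(N-1)}$. We have $S_k^2\le(N-1)\sum_jb_{j,k}^2$ and $c_k(a)/a^2\to\rho_k/2$. So, for $\tau<\bar\tau$, the integrand defining $\Psi_y$ decays at least like a Gaussian, locally uniformly in the parameters. This justifies all differentiations below. We obtain
$$\frac{\partial}{\partial\mu_k'}U_i^{\tau,\epsilon}(x_{\mu'},y)=\lambda_km_k'(\mu_k')\big(\bar a_k-\mathbb E_{p'}[S_k]-\mu_k'\big),\qquad p'\propto y\,e^{\frac\tau2\|S+m(\mu')-\bar a\|_\lambda^2}.$$
The last factor depends on $\mu'$ only through $\mu_k'$ and is strictly decreasing in it. Hence $x_\mu$ gives a symmetric RQE if and only if this factor vanishes at $\mu'=\mu$ for each $k$, and its utility is then finite. These conditions decouple, so we fix a coordinate and drop $k$.

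**Step 2: Existence and uniqueness.** Let $p_{h,\tau}$ be the law on $\mathbb R^{N-1}$ with density proportional to
$$\exp\Big(\tfrac{\tau\lambda}2S^2+hS-\tfrac1\epsilon\sum_j\big(\tfrac\lambda2b_j^2+c(b_j)\big)\Big),$$
and let $s(h,\tau)$ be the mean of $S$ under it. With $r:=\bar a-m(\mu)$ and $h:=\lambda\mu/\epsilon-\tau\lambda r$, the equilibrium condition is
$$F(\mu,\tau):=\mu+s(h,\tau)-\bar a=0.\tag{1}$$
Since $s$ increases in $h$ and $h$ increases in $\mu$, we have $\partial_\mu F\ge1$. Thus (1) has a unique root $\mu(\tau)$, which is $C^1$ in $\tau$. As $s$ has the sign of $h$, the root is $0$ if $\bar a=0$ and is positive if $\bar a>0$.

Assume $\bar a>0$. Integration by parts gives
$$\lambda(\mu-m)=\mathbb E_{x_\mu}[c'(a)]=\mathbb E_{x_\mu}\big[c'(|a|)\tanh(\lambda\mu|a|/\epsilon)\big].$$
Therefore
$$0<m(\mu)<\mu\quad\text{for all }\mu>0.\tag{2}$$
Moreover, $r>0$ at the root. Otherwise $h>0$ and $\mu>m\ge\bar a$, which gives $F>0$.

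**Step 3: Effort.** Write $p=p_{h,\tau}$. At fixed $\mu$,
$$\partial_\tau F=\tfrac\lambda2\operatorname{Cov}_p\big(S,(S-r)^2\big).$$
We show that this is negative at the root.

Suppose $h<0$. The density of $S$ is an even function times $e^{hS}$, so $\mathbb E_p[S\mid|S|]=|S|\tanh(h|S|)$ decreases in $|S|$. By Chebyshev's covariance inequality,
$$\operatorname{Cov}_p(S,S^2)\le0\quad\text{whenever }h<0.\tag{3}$$
Hence $\operatorname{Cov}_p(S,(S-r)^2)\le-2r\operatorname{Var}_p(S)<0$.

Suppose $h\ge0$. Apply Lemma A.1 with $\beta=\tau\lambda$ and
$$W(b)=\tfrac1\epsilon\big(\tfrac\lambda2b^2+c(b)\big)-\tfrac{\tau\lambda}2b^2+\zeta b^4,$$
and let $\zeta\downarrow0$ by dominated convergence. The third central moment $\kappa_3$ of $S$ under $p$ is thus nonpositive. By (1) and (2), $\mathbb E_p[S]-r=m-\mu<0$, so
$$\operatorname{Cov}_p\big(S,(S-r)^2\big)=\kappa_3+2(m-\mu)\operatorname{Var}_p(S)<0.$$
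In both cases $\mu'(\tau)=-\partial_\tau F/\partial_\mu F>0$. Increasing $\mu$ multiplies the density of $x_\mu$ by an increasing exponential, which proves part 1.

**Step 4: Shared reward.** Our coordinate contributes
$$-\tfrac\lambda2\big(Nm(\mu)-\bar a\big)^2-\tfrac{N\epsilon}2m'(\mu)\tag{4}$$
to $J$. The same application of Lemma A.1, with one variable and $\tau=0$, gives $m''\le0$ on $[0,\infty)$. Hence (4) strictly increases in $\mu\geq0$ as long as $Nm\le\bar a$. Coordinates with $\bar a=0$ have $m=0$ and contribute a constant. So $J$ is strictly increasing on $[0,\tau^\circ)$.

At $\tau=0$, (1) reads $\mu+(N-1)m=\bar a$. By (2), $Nm<\bar a$, and continuity gives $\tau^\circ>0$.

If $c$ is quadratic, then $S$ is Gaussian under $y$, with mean $(N-1)m$ and variance $\sigma^2=(N-1)\epsilon/(\lambda+\rho)$. Completing the square gives
$$Nm-\bar a=(N-1)m-r=(1-\tau\lambda\sigma^2)\big(\mathbb E_p[S]-r\big)<0$$
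for all $\tau<\bar\tau$. This proves part 2.

**Step 5: Overshoot.** Let all $\rho_k=\infty$, so that $\bar\tau=\infty$. In a coordinate with $\bar a>0$, the increasing function $\mu(\tau)$ is bounded, because $r>0$. If $r$ did not tend to $0$, then $h\to-\infty$. By (3), $s(h,\cdot)$ is nonincreasing for $h<0$, so
$$s(h,\tau)\le s(h,0)=(N-1)\,m(\epsilon h/\lambda)\to-\infty.$$
This contradicts (1). Hence $m^\star(\tau)\to\bar a$, and (4) gives $\limsup_{\tau\to\infty} J(\tau)\le-\frac12(N-1)^2\|\bar a\|_\lambda^2$.

Concavity and (2) give $m'\le1$ on $[0,\infty)$. At $\tau=0$, we have $0<Nm<\bar a$ in every coordinate with $\bar a>0$. Therefore $J(0)>-\frac12\|\bar a\|_\lambda^2-\frac12Nd\epsilon$. Since $(N-1)^2-1=N(N-2)$, part 3 follows. ∎

### A.2 Proof of Theorem 4.3

We first describe best responses, then bound divergences from below, and finally compare two best responses.

Fix a player with payoff matrix $U\in\mathbb R^{\mathcal A\times\mathcal B}$, where $\mathcal B$ is the set of the other players' action profiles. For positive probability vectors, the symmetrized KL divergence and Hilbert's projective metric are
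$$D(x,x'):=\langle x-x',\log x-\log x'\rangle,\qquad d_H(x,x'):=\operatorname{osc}(\log x-\log x').$$
The metric $d_H$ is additive over the factors of product distributions.

**Lemma A.2** (best response). *The best response to $y\in\Delta(\mathcal B)$ is unique and continuous in $y$. It equals $x$ if and only if*
$$x\propto e^{Up/\epsilon},\qquad\text{where }p\propto y\,e^{-\tau U^\top x}.\tag{5}$$
*In particular, $\operatorname{osc}\log x\le v/\epsilon$, and $x(a)\ge1/M$ for all $a$.*

*Proof.* The objective is jointly continuous and strictly concave in $x$, which gives uniqueness and continuity. The term $U^\tau$ is smooth in $x$ with gradient $Up$, and the entropy forces the maximizer into the interior. So (5) is the first-order condition. The bounds follow from $\operatorname{osc}(Up)\le v$. ∎

**Lemma A.3** (divergence bounds). *Let $x,x'$ be positive probability vectors, $\ell:=\log x-\log x'$, and $I$ a set of coordinates.*

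- *(a) $D(x,x')\ge\|x-x'\|_1^2$.*
- *(b) If $x,x'\ge\kappa$ on $I$ and $L=\operatorname{osc}_I\ell$, then $D(x,x')\ge\kappa L(e^{L/2}-1)\ge\kappa L^2/2$.*
- *(c) If $x,x'\le\kappa$ on $I$, then $\|(x-x')_I\|_1^2\le\kappa|I|\,D(x,x')$.*

*Proof.* Part (a) is Pinsker's inequality, applied in both directions.

For (b), coordinate $a$ contributes $\min\{x(a),x'(a)\}\,\varphi(|\ell(a)|)\ge0$ to $D$, where $\varphi(z)=z(e^z-1)$ is convex and increasing on $[0,\infty)$. If $L>0$, two distinct coordinates in $I$ satisfy $|\ell(a)|+|\ell(a')|\ge L$. Together they contribute at least $2\kappa\varphi(L/2)$.

For (c), each $a\in I$ contributes at least $(x(a)-x'(a))^2/\kappa$, and we apply the Cauchy–Schwarz inequality. ∎

**Lemma A.4** (comparing best responses). *Let $(x,p)$ and $(x',p')$ solve (5) for positive $y$ and $y'$, respectively. Put $L:=d_H(y,y')$ and $t:=\frac12\|p-p'\|_1\in[0,1]$. Then*
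$$\theta D(x,x')\le tL-4t^2\le L^2/16,\qquad D(p,p')\le L^2/4.$$

*Proof.* Take logarithms in (5), subtract the two systems, and pair with $x-x'$ and $p-p'$. The normalizing constants cancel, leaving
$$\begin{aligned}\epsilon D(x,x')&=\langle x-x',U(p-p')\rangle,\\ D(p,p')&=\langle p-p',\log y-\log y'\rangle-\tau\langle x-x',U(p-p')\rangle.\end{aligned}$$
Eliminating the payoff term gives
$$\theta D(x,x')+D(p,p')=\langle p-p',\log y-\log y'\rangle\le tL.$$
Both claims now follow from $D(p,p')\ge4t^2$. ∎

*Proof of Theorem 4.3.* Take an RQE with $x_i\ne x_j$, and let $z$ be the product of the remaining players' strategies. By symmetry of the game, $x_i$ and $x_j$ are the best responses to $x_j\otimes z$ and $x_i\otimes z$ for the *same* matrix $U$. Moreover,
$$L:=d_H(x_j\otimes z,\ x_i\otimes z)=d_H(x_i,x_j)>0.$$
Lemmas A.2, A.3(b), and A.4 give, for some $t\in[0,1]$,
$$\frac{\theta L^2}{2M}<\frac\theta ML(e^{L/2}-1)\le\theta D(x_i,x_j)\le tL-4t^2\le\frac{L^2}{16}.\tag{6}$$
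Hence $\theta<M/8$, which proves part 1.

For part 2, we claim that $tL-4t^2\le L(1-e^{-L/2})$. If $L\le8$, this follows from $L/16\le1-e^{-L/2}$, which holds at $L=0$ and $L=8$, and so in between by concavity. If $L\ge8$, then $tL-4t^2\le L-4$ and $Le^{-L/2}\le4$.

Inserting the claim into (6) gives $\theta e^{L/2}\le M$. Lemma A.2 also gives $L\le2v/\epsilon$, so $L\le2\Lambda$. By Lemma A.3(a) and (6),
$$\|x_i-x_j\|_1^2\le D(x_i,x_j)\le L/\theta\le2\Lambda/\theta.$$
Finally, $|\langle c,x_i-x_j\rangle|\le\frac{\bar c}2\|x_i-x_j\|_1\le\bar\delta$. ∎

### A.3 Proof of Theorem 4.4

We choose the strategies and their adversaries first, and then build a game in which they solve (5). Dividing the payoffs by $\epsilon$ replaces $(\epsilon,\tau)$ by $(1,\theta)$, so we assume $\epsilon=1$. The hypotheses then give $\theta\ge1$ and $\Lambda=v-\log_+(\theta/n)\ge20$, where $\log_+=\max\{\log,0\}$. Set
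$$L:=\min\Big\{\frac\Lambda{10},2\theta\Big\}\ge2,\qquad\omega:=\frac{e^{-L}}{8\theta}\le\frac18,\qquad\eta:=\frac14\sqrt{\frac L\theta}\le\frac{\sqrt2}4,\qquad\gamma:=\frac{\bar c}4\ge5.$$

**Step 1: Actions.** Let $j:=\lceil n\omega\rceil$. Then $j\le n/4$, since $j=1$ or $j\le2n\omega$. Partition $\mathcal A$ into two *rare* classes $P_\pm$ of size $j$ and two *common* classes $Q_\pm$ whose sizes differ by at most one. Then $n/6\le|Q_\pm|\le n/2$. Write $P=P_+\cup P_-$ and $Q=Q_+\cup Q_-$, and define
$$s:=\mathbf 1_{P_+}-\mathbf 1_{P_-},\qquad t:=\mathbf 1_{Q_+}-\mathbf 1_{Q_-}.$$
Let $w$ be uniform within each class, with $w(P_\pm)=\omega/2$ and $w(Q_\pm)=(1-\omega)/2$. A rare action has weight $\omega/(2j)\le1/(2n)$, and a common action has weight in $[1/(2n),3/n]$. Hence $\max w/\min w\le6(1+8\theta e^L/n)\le54e^L\max\{1,\theta/n\}$, so
$$\operatorname{osc}\log w\le4+L+\log_+(\theta/n).\tag{7}$$

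**Step 2: Strategies.** Define
$$x:=we^{Ls+\eta t}/Z,\qquad y:=we^{-Ls-\eta t}/Z,\qquad Z=\omega\cosh L+(1-\omega)\cosh\eta\in[1,1.2].$$
Put $\sigma:=\langle s,x\rangle=-\langle s,y\rangle$ and $\beta:=\langle t,x\rangle=-\langle t,y\rangle$. Since $\sigma=\omega\sinh(L)/Z$ and $\beta=(1-\omega)\sinh(\eta)/Z\le\tanh\eta$, we have
$$0<\sigma\le\frac1{16\theta},\qquad\frac\eta2\le\beta\le\eta,\qquad0<\theta(L\sigma+\eta\beta)\le\frac L8.\tag{8}$$

**Step 3: Adversaries.** Let $f:=\log w+\gamma t-2\gamma\mathbf 1_P$, and let $\tilde w\propto we^{-\theta f}$ be a probability vector. The function $f$ is constant on $P$ and larger by at least $\gamma$ on $Q$. Thus $\tilde w(P_+)=\tilde w(P_-)$ and
$$\tilde w(Q)/\tilde w(P)\le e^{-\theta\gamma}/\omega\le8\theta e^{-3\theta}<1.$$
For $\alpha>0$, let $p\propto\tilde we^{-\alpha s}$ and $q\propto\tilde we^{\alpha s}$. They have the same normalizing constant, so they agree on $Q$. Also,
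$$\pi(\alpha):=\langle s,q\rangle=-\langle s,p\rangle=\frac{\tilde w(P)\sinh\alpha}{\tilde w(P)\cosh\alpha+\tilde w(Q)}\ge\tanh\frac\alpha2,$$
which exceeds $2/5$ for $\alpha\ge1$. The function $(L-\alpha)\pi(\alpha)$ therefore exceeds $L/5$ at $\alpha=L/2$, and it vanishes at $\alpha=L$. By (8), we can fix $\alpha\in(L/2,L)$ such that $\pi:=\pi(\alpha)>2/5$ satisfies
$$(L-\alpha)\pi=\theta(L\sigma+\eta\beta).\tag{9}$$

**Step 4: The game.** Define
$$k_1:=\frac L\pi\le\frac{5L}2,\qquad k_2:=\frac\eta\pi\le1,\qquad k_3:=\frac\eta\beta\Big(\frac1\theta-\frac\sigma\pi\Big)\in(0,2],$$
and the symmetric matrix $K:=-k_1ss^\top-k_2(st^\top+ts^\top)-k_3tt^\top$. Because $s$ and $t$ have disjoint supports, $|K(a,b)|\le5L/2$. By (9) and the choice of $k_3$, we have $k_1\sigma+k_2\beta=(L-\alpha)/\theta$ and $k_2\sigma+k_3\beta=\eta/\theta$. Consequently,
$$\tfrac12K(p-q)=Ls+\eta t,\qquad-\theta Kx=\theta Ky=(L-\alpha)s+\eta t.\tag{10}$$
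Let $\bar t:=\langle t,p\rangle=\langle t,q\rangle$ and $\xi:=-\frac12K(p+q)=\bar t(k_2s+k_3t)$, so that $|\xi|\le2$. The game is
$$R(a,b):=f(a)+f(b)+K(a,b),\qquad c:=\gamma t-2\gamma\mathbf 1_P-\xi.$$
Its payoff matrix is $U(a,b)=\log w(a)+\xi(a)+f(b)+K(a,b)$.

By (10), up to additive constants,
$$Up=\log w+Ls+\eta t,\qquad Uq=\log w-Ls-\eta t.$$
Thus $x\propto e^{Up}$ and $y\propto e^{Uq}$. Again by (10),
$$ye^{-\theta U^\top x}\propto we^{-\theta f-\alpha s}\propto p,\qquad xe^{-\theta U^\top y}\propto we^{-\theta f+\alpha s}\propto q.$$
By Lemma A.2, $(x,y)$ is an RQE.

**Step 5: Parameters.** The cost spread is at most $3\gamma+4\le\bar c$. By (7) and $L\ge2$, the stake is at most
$$\operatorname{osc}\log w+4+5L\le10L+\log_+(\theta/n)\le v.$$
Since $x(P)=y(P)$, the degree of free-riding satisfies
$$\delta\geq\langle c,x-y\rangle=2\gamma\beta-\frac{2\bar t\eta}\theta\ge(\gamma-2)\eta\ge\frac{3\bar c}{80}\sqrt{\frac L\theta}\ge\frac{3\bar\delta}{80\sqrt5}\ge\frac{\bar\delta}{60}.\qquad∎$$

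### A.4 Proof of Theorem 4.6

Let $\mathcal X$ be the set of positive profiles with $\operatorname{osc}\log x_i\le v_i/\epsilon$ for all $i$. It is compact under the metric $\max_id_H(x_i,x_i')$. By Lemma A.2, the simultaneous best response maps every profile into $\mathcal X$. By Banach's fixed-point theorem, uniqueness and geometric convergence follow once this map is a contraction on $\mathcal X$.

Fix a player and two profiles in $\mathcal X$. Let $y,y'$ be the products of the other players' strategies, let $(x,p),(x',p')$ solve (5), and put $L:=d_H(y,y')$. By additivity of $d_H$, it suffices to prove $d_H(x,x')\le\chi L$ with a uniform $\chi<1/(N-1)$.

**Step 1: Arbitrary games.** Lemmas A.3(b) and A.4 give $\theta\,d_H(x,x')^2/(2M)\le L^2/16$. We may thus take $\chi=\sqrt{M/(8\theta)}$, which proves part 1.

**Step 2: A consequence of regularity.** Let $\nu$ be the value of the zero-sum game $U$. By strict complementarity [11], every matrix game has a maximin strategy $x^*$ and a minimax strategy $p^*$ such that
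$$I:=\operatorname{supp}x^*=\{a:(Up^*)(a)=\nu\},\qquad T:=\operatorname{supp}p^*=\{b:(U^\top x^*)(b)=\nu\}.$$
We claim that, in a regular game, there is a constant $C_1$ such that
$$\operatorname{osc}(Uz)\le C_1\big(\operatorname{osc}_I(Uz)+\|z_{T^c}\|_1\big)\quad\text{whenever }\textstyle\sum_bz(b)=0.\tag{11}$$
Both sides are seminorms on a finite-dimensional space. It is therefore enough to show that the left side vanishes whenever the right side does.

So let $z$ be supported on $T$, with $Uz$ constant on $I$. That constant equals $\langle x^*,Uz\rangle=\nu\sum_bz(b)=0$. For small $\zeta>0$, the vector $p^*+\zeta z$ is then a distribution with $U(p^*+\zeta z)\le\nu$, so it is minimax. Regularity forces $Uz=0$, which proves (11).

**Step 3: Localization.** Let $V$ be the sum of the other players' stakes, so that $\operatorname{osc}\log y\le V/\epsilon$ and $y\ge e^{-V/\epsilon}/|\mathcal B|$. For the worst-case payoff $W(x):=\min_b(U^\top x)(b)$, this implies
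$$W\le U^\tau(\cdot,y)\le W+(\epsilon\log|\mathcal B|+V)/\theta.$$
Since $x$ does at least as well as $x^*$ against $y$,
$$W(x)\ge\nu-\epsilon\log|\mathcal A|-(\epsilon\log|\mathcal B|+V)/\theta.$$
The continuous function $W$ has the unique maximizer $x^*$. Hence $x\to x^*$ as $\epsilon\to0$ and $\theta\to\infty$, uniformly over $\mathcal X$. There are thus constants $\epsilon_0,\theta_0,\kappa,g>0$, depending only on the payoffs, such that for $\epsilon\le\epsilon_0$ and $\theta\ge\theta_0$,
$$x\ge\kappa\ \text{ on }I,\qquad(U^\top x)(b)\ge(U^\top x)(b')+g\quad\text{for }b\notin T,\ b'\in T.$$
We enlarge $\theta_0$ so that $\theta_0\ge2V/g$. Then (5) gives $p(b)\le e^{V/\epsilon-\tau g}\le e^{-\tau g/2}$ for $b\notin T$. The same bounds hold for $x'$ and $p'$.

**Step 4: Contraction.** Let $\ell=\log x-\log x'$. For $\epsilon\le\epsilon_0$ and $\theta\ge\theta_0$, Lemmas A.3 and A.4 give
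$$\operatorname{osc}_I\ell\le\frac L{\sqrt{8\kappa\theta}},\qquad\|(p-p')_{T^c}\|_1\le\frac L2\sqrt{|\mathcal B|}\,e^{-\tau g/4}\le\frac{2\epsilon\sqrt{|\mathcal B|}}{g\theta}L.$$
By (5), $U(p-p')$ equals $\epsilon\ell$ up to an additive constant. Applying (11) to $z=p-p'$ and dividing by $\epsilon$ yields
$$d_H(x,x')\le C_1\Big(\frac1{\sqrt{8\kappa\theta}}+\frac{2\sqrt{|\mathcal B|}}{g\theta}\Big)L.$$
The coefficient is below $1/(N-1)$ once $\theta$ exceeds a constant that depends only on the payoffs. For $\epsilon>\epsilon_0$, the quantity $M$ is bounded by such a constant, and Step 1 applies. Taking the largest constant over the players proves the first claim of part 2.

**Step 5: Almost every game is regular.** In a symmetric collaborative game, merge the columns of $U$ that are permutations of each other. This does not affect regularity. Represent multisets of actions by their count vectors, ordered lexicographically. Then $U(a,b)=R(e_a+b)-c(a)$, where the values of $R$ and $c$ are the free parameters. In any submatrix, the parameter $R(e_a+b)$ at the largest row and largest column occurs in no other entry. For general games this property is immediate, since every entry is a separate parameter.

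Consider determinants of three kinds:

- those of $k\times k$ submatrices of $U$;
- those of $k\times(k+1)$ submatrices with a row of ones appended;
- those of $(k+1)\times k$ submatrices with a column of ones appended.

Each is a nonzero polynomial in the parameters, by induction on $k$. It equals $1$ for $k=0$. For $k\ge1$, the coefficient of the distinguished parameter is, up to sign, a determinant of the same kind with $k-1$ in place of $k$. So, for almost every game, none of these determinants vanishes.

Take such a game, with $I$ and $T$ as in Step 2. If $|T|>|I|$, then $(x^*_I,-\nu)$ is a nonzero left null vector of a matrix of the second kind, which is impossible. Likewise, $|I|>|T|$ is impossible. Hence $U_{I,T}$ is square and invertible. Every maximin strategy is supported on $I$ and satisfies $U^\top x=\nu$ on $T$, so it is unique. The same argument applies to minimax strategies, and the game is regular.

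**Step 6: Persistence of free-riding.** Let $a^*$ be the strict Nash equilibrium of part 3, and let every unilateral deviation from it lose at least $2g'>0$. Put $\bar u:=\operatorname{osc}u_i$, and consider the nonempty compact convex set
$$\mathcal Y:=\{(x_1,\dots,x_N):x_i(a)\le e^{-g'/\epsilon}\text{ for all }i\text{ and all }a\ne a_i^*\}.$$
Let $\theta\le g'/(2\bar u)$. For a profile in $\mathcal Y$, the adversary in (5) satisfies $p\le e^{\tau\bar u}x_{-i}$. It therefore puts mass at most $Nne^{-g'/(2\epsilon)}$ outside $a^*_{-i}$.

For small $\epsilon$, the action $a_i^*$ then beats every other action against $p$ by at least $g'$. By (5), the best response maps $\mathcal Y$ into itself, and Brouwer's theorem gives an RQE in $\mathcal Y$. As $\epsilon\to0$, the set $\mathcal Y$ shrinks to $a^*$, so this RQE has $\delta\ge\delta_0/2$ for all small $\epsilon$. ∎

**Details on Example 4.7.** For $z\in[\frac12,1]$, let $x(a)\propto e^{(za-3a^2)/\epsilon}$ and $y(a):=x(-a)$. The mean $\sigma$ of $x$ satisfies $0<\sigma\le x(1)\le e^{-2/\epsilon}$. The adversary of a player who uses $y$ against $x$ is
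$$q(b)\propto\exp\big((z/\epsilon-\tau\sigma)b+3(\tau-1/\epsilon)b^2\big).$$
Here $z/\epsilon-\tau\sigma\ge2$ and $\tau\ge1/\epsilon$, so $\mathbb E_q[b]\ge\tanh1>\frac12$. The continuous map $z\mapsto\mathbb E_q[b]$ therefore has a fixed point in $[\frac12,1]$. At this point $y\propto e^{Uq/\epsilon}$, so $y$ is the best response to $x$. The game is invariant under negating both actions, so $x$ is also the best response to $y$. Thus $(x,y)$ is an RQE with $x\ne y$.

## B Limitations

Theorem 4.1 concerns symmetric equilibria of identical players. For quadratic costs, [1] also treats heterogeneous players and proves uniqueness among all RQE with finite utility, and we do not extend those two statements. Theorem 4.4 establishes tightness only in its stated parameter range, and its constants are not optimized. The constant $C$ in Theorem 4.6 is not explicit and is not uniform over regular games. Our convergence guarantee is for exact best responses and does not cover policy-gradient training.
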